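# Balanced LRTDP: Labeled Real-Time Dynamic Programming with a Number of Trials Logarithmic in 1/ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled RTDP (LRTDP) solves finite stochastic shortest-path problems with positive costs in which the goal is reachable from every state. With an admissible and monotonic heuristic $h$, its number of trials to reach residual $\epsilon$ is governed by the bound $\epsilon^{-1}\sum_s (V^*(s)-h(s))$. We show that the factor $1/\epsilon$ is real: LRTDP can need $\Omega(1/\epsilon)$ trials on $O(\log(1/\epsilon))$ states. We then modify the algorithm so that labeling searches the whole greedy envelope and trials start at the states that have started the fewest. The new algorithm needs at most $4n\log_2(1+D/(n\epsilon))$ trials in expectation, where $n$ counts the states that the heuristic does not exclude and $D$ is the sum of $V^*-h$ over them. Costs, transition probabilities and the horizon enter this bound only through $n$ and $D$. The old bound still holds on every run, in a sharper form. Monotonicity can be dropped if updates and residuals are taken one-sided. A second variant bounds the expected total number of Bellman backups, also logarithmically in $1/\epsilon$. The trial bounds are optimal in the worst case, up to constant factors, among algorithms that combine greedy simulations with one sweep per trial.

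## Introduction

Real-time dynamic programming (RTDP) plans under uncertainty by simulating the greedy policy and updating the states that it meets (Barto, Bradtke, & Singh 1995). An admissible heuristic allows it to ignore much of the state space, but states behind unlikely transitions are seldom updated. Bonet and Geffner (2003a) addressed this with a labeling procedure that either certifies convergence below a state or raises some value by more than $\epsilon$. Their main result (Theorem 7) bounds the number of trials of the resulting algorithm, LRTDP, by

$$\epsilon^{-1}\sum_{s\in S}\big(V^*(s)-h(s)\big), \tag{1}$$

when costs are positive, the goal is reachable from every state, and $h$ is admissible and monotonic.¹

The same counting argument serves for Find-and-Revise and HDP (Bonet & Geffner 2003b). Later variants steer the trials with upper bounds (McMahan, Likhachev, & Gordon 2005; Smith & Simmons 2006). Another line of work counts the steps or episodes in which RTDP acts badly (Strehl, Li, & Littman 2006). For horizon $H$, Efroni et al. (2019) prove that $\tilde O(|S|H^2/\epsilon)$ episodes are not $\epsilon$-optimal, and Leclère (2026) extends their analysis to stochastic dual dynamic programming. These bounds are polynomial in $1/\epsilon$ and supply no stopping test. Convergence rates are also known for value iteration (Bonet 2007), which updates the whole state space. To our knowledge, (1) has remained the best general bound on the number of trials of a labeled RTDP algorithm.

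Here we replace (1) by an expected number of trials of at most

$$4n\log_2\Big(1+\frac{D}{n\epsilon}\Big), \tag{2}$$

under the same assumptions on the model, where $n\le|S|$ and $D$ is at most the sum in (1). The bound is for a modified algorithm, *Balanced LRTDP*. Some modification is necessary, since we prove that LRTDP itself can need exponentially more trials than (2). Each trial is still one greedy simulation paired with one linear-time search, and no upper bound on $V^*$ is required.

The main idea is to give each state a *level* that counts the trials started from it. A trial may not move toward states of lower level until these have caught up. We show that the expected total error then halves from one level to the next, even though the greedy envelope keeps changing.

After the preliminaries, we give the example on which LRTDP is slow. We then present the new algorithm and its guarantees, evaluate these against lower bounds, and close with a summary.

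¹ Strictly, one should add 1 to (1) for the last trial, which need not raise any value.

## Preliminaries

### Stochastic Shortest-Path Models

A model has a finite state space $S$, goal states $G\subseteq S$, an initial state $s_0\notin G$, finite action sets $A(s)$, transition probabilities $P_a(s'|s)$, and costs $c(a,s)>0$ for $s\notin G$. Goals are absorbing and free of cost. The least cost at a non-goal state is $c_{\min}$. We assume throughout:

**A.** The goal is reachable with positive probability from every state.

**B.** The heuristic is admissible: $0\le h\le V^*$, where $V^*$ is the optimal expected cost.

Non-negativity is no restriction, because passing to $\max\{h,0\}$ preserves both $h\le V^*$ and the monotonicity property defined below.

### Dynamic Programming

For $s\notin G$, let

$$Q_V(a,s)=c(a,s)+\sum_{s'}P_a(s'|s)V(s'),\qquad \mathcal BV(s)=\min_{a\in A(s)}Q_V(a,s).$$

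The operator $\mathcal B$ preserves order. Under A, the function $V^*$ is finite, vanishes on $G$, and satisfies $V^*=\mathcal BV^*$ elsewhere (Bertsekas 1995).

The *greedy action* at $s$ attains the minimum, with ties broken by a fixed order. Its possible outcomes are the *greedy successors* of $s$. A *backup* is one computation of $\mathcal BV(s)$ and the greedy action.

The value function starts at $V=h$. The *residual* of $s$ and the *update* of $s$ are

$$R(s)=\max\{0,\ \mathcal BV(s)-V(s)\},\qquad V(s):=V(s)+R(s).$$

Values never decrease, and $h\le V\le V^*$ always holds. If $h$ is *monotonic*, meaning $h\le\mathcal Bh$, then $V\le\mathcal BV$ always holds, and these are exactly the residual and update of Bonet and Geffner. For other heuristics we are using the familiar device of keeping the better of the old and new values (see, e.g., Efroni et al. 2019).

The function $V$ has *converged* when $R(s)\le\epsilon$ at every non-goal state that the greedy policy can reach from $s_0$. One-sided residuals suffice for the quality of this policy. Indeed, for $0\le\theta<1$ and the greedy action $a$ at $s$,

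$$R(s)\le\theta c_{\min}\ \Longrightarrow\ Q_W(a,s)\le W(s),\quad\text{where } W=V/(1-\theta), \tag{3}$$

because the hypothesis gives $(1-\theta)c(a,s)+\sum_{s'}P_a(s'|s)V(s')\le V(s)$. If $\epsilon<c_{\min}$, iterating (3) shows that the greedy policy of a converged $V$ costs at most $V^*(s_0)/(1-\epsilon/c_{\min})$. Bounds of this kind are due to Hansen and Abdoulahi (2015).

Let $S_h$ be the set of non-goal states reachable from $s_0$ through actions with $Q_h(a,s)\le V^*(s)$. Every greedy action is of this kind, since $Q_h(a,s)\le\mathcal BV(s)\le V^*(s)$. Our algorithms therefore update only states of $S_h$, though they never compute this set. We write

$$n=|S_h|,\qquad \Delta(s)=V^*(s)-h(s),\qquad D=\sum_{s\in S_h}\Delta(s),\qquad H(s)=\frac{V^*(s)}{c_{\min}}.$$

The *horizon* $H(s)$ bounds the expected number of steps of an optimal policy from $s$. It is at least 1 on $S_h$.

### RTDP and Labeled RTDP

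An RTDP *trial* is a sequence of *moves*. A move at $s$ selects the greedy action $a$, updates $s$, and draws the next state from $P_a(\cdot|s)$.

LRTDP labels states as *solved*, beginning with the goals. Each trial runs from $s_0$ to a solved state. The procedure CHECKSOLVED is then called on the visited states, from last to first, until a call fails. The algorithm halts when $s_0$ is solved.

CHECKSOLVED$(s)$ searches depth-first from $s$ through unsolved greedy successors, but does not go below a state whose residual exceeds $\epsilon$. If it meets no such state, it labels all the states it has met. Otherwise it fails, and updates them in reverse order.

We call a state *frozen* if it is a goal or is barred from further updates. Solved states are frozen. We use the following fact.

**Stability.** If all greedy successors of $s$ are frozen, then the greedy action at $s$ and the value $\mathcal BV(s)$ no longer change.

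This holds because the $Q$-value of that action stays fixed, the others cannot decrease, and the order for breaking ties is fixed.

## Convergence Behavior of Labeled RTDP

A residual slightly above $\epsilon$ stops CHECKSOLVED and can hide much larger residuals below it. This effect can be nested.

**Theorem 1** *For every $m\ge2$ there is a model with $2m$ non-goal states, one action per state, unit costs, transition probabilities $1/2$, and $V^*\le2m$, with the following property. For $h=0$ and $\epsilon=2^{-m}$, LRTDP performs at least $1/(4\epsilon)$ trials with probability at least $3/4$.*

*Proof.* The states are $g_1=s_0,g_2,\dots,g_m$ and $x_1,\dots,x_m$. Write $g_{m+1}$ for $x_1$ and $x_{m+1}$ for the goal. From $g_j$, the process moves to $g_{j+1}$ or to the goal. From $x_j$, it stays at $x_j$ or moves to $x_{j+1}$. Each outcome has probability $1/2$. Then $V^*(x_j)=2(m+1-j)$ and $V^*(g_j)\le m+1$.

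The residual of $x_j$ is $r_j=1-\frac12\big(V(x_j)-V(x_{j+1})\big)\ge0$. Hence

$$V(x_1)=2m-2\sum_{j=1}^m r_j. \tag{4}$$

A trial reaches $x_1$ with probability at most $2^{-m}$. So, with probability at least $3/4$, none of the first $2^{m-2}$ trials does. In these trials CHECKSOLVED is called only from the states $g_j$, and labels none of the $2m$ states while some $r_j>\epsilon$.

Each of these trials has at most one failed call. That call either leaves the values of the $x_j$ unchanged or performs a *cascade*: it updates $x_i,x_{i-1},\dots,x_1$ in this order, where $i$ is the least index with $r_i>\epsilon$. It suffices to show that $1/(4\epsilon)=2^{m-2}$ cascades are needed to make all $r_j\le\epsilon$.

We have $r_m=1$ until $x_m$ is updated, so there must be a first cascade with $i=m$. Just before it, $r_j\le\epsilon$ for $j<m$, and $r_m=2^m\epsilon$. At that moment $V(x_1)\le2m-2$ by (4), and

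$$r_j\le2^j\epsilon\quad\text{for all }j. \tag{5}$$

Suppose that (5) holds before a cascade at $i$. The cascade raises $V(x_j)$ by $d_j$, where $d_i=r_i$ and $d_j=r_j+d_{j+1}/2$ for $j<i$. Since $r_j\le\epsilon$ for $j<i$,

$$d_j\le2\epsilon+2^{j-i}r_i\le(2+2^j)\epsilon\qquad(j\le i).$$

For $j\le i$, the new residual is $d_j/2\le2^j\epsilon$. The other residuals do not change. Thus (5) persists, and every cascade from that moment on raises $V(x_1)$ by $d_1\le4\epsilon$.

At convergence, (4) gives $V(x_1)\ge2m-2m\epsilon\ge2m-1$. At least $1/(4\epsilon)$ cascades are therefore needed. ∎

On this model, (1) is at most $4m^2/\epsilon$, so it is tight up to a factor $O(\log^2(1/\epsilon))$. In particular, LRTDP admits no expected bound of the form $\mathrm{poly}(|S|,\max_sH(s))\,\epsilon^{-\alpha}$ with $\alpha<1$, even for unit costs. Bound (2), by contrast, is $O(m^2)$ here.

## Balanced LRTDP

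The example suggests two changes. Labeling should look below large residuals, and trials should start in the regions that are rarely reached from $s_0$. We make these changes in turn.

### The Labeling Procedure

The *envelope* $E(s)$ is the set of unsolved states reachable from $s$ by the greedy policy through unsolved states. It contains $s$ if $s$ is unsolved, and is empty otherwise. Algorithm 1 is CHECKSOLVED without the cutoff. Complete passes over the greedy graph are also used in Improved LAO* (Hansen & Zilberstein 2001).

```
FULLCHECK(s)
    compute E = E(s) by depth-first search
    if R(y) ≤ ε for all y in E then
        label all states of E as solved; return true
    update each state of E once, in any order; return false
```
*Algorithm 1: FULLCHECK.*

By stability, the greedy successors of a solved state remain solved, and its residual remains at most $\epsilon$. So $V$ has converged once $s_0$ is solved.

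Frozen values may lie below $V^*$, so further updates need not drive $V$ to $V^*$. We measure error against the least supersolution above $V$ instead, a standard device in optimal stopping.

Let $F$ be the set of frozen states. A *cover* is a function $U\ge V$ with $U=V$ on $F$ and $U\ge\mathcal BU$ outside $F$. The function equal to $V$ on $F$ and to $V^*$ elsewhere is a cover. Let $L$ be the pointwise infimum of all covers. Every cover satisfies $U\ge\mathcal BU\ge\mathcal BL$ outside $F$, so $L$ is itself a cover. The *error* is $e=L-V$. It vanishes on $F$, and $0\le e\le\Delta$.

**Lemma 1** *Suppose that only unfrozen states are updated and that $F$ only grows. Then:*

*(a) An update of $s$ lowers $e(s)$ by $R(s)$ and changes no other error. Freezing states increases no error.*

*(b) If $s\notin F$ has greedy action $a$, then $e(s)\le R(s)+\sum_{s'}P_a(s'|s)e(s')$.*

*(c) If $s\notin F$, its present error bounds its residual now and at all later times.*

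*(d) Let $E$ be a set of unfrozen states whose greedy successors lie in $E\cup F$, and let $\rho=\max_{y\in E}R(y)$. Then $e(s)\le\rho H(s)$ for all $s\in E$.*

*Proof.* (a) Every cover has $U(s)\ge\max\{V(s),\mathcal BV(s)\}$ for $s\notin F$. An update therefore leaves the set of covers, and hence $L$, unchanged. When $F$ grows, lowering $L$ to $V$ on the newly frozen states gives a cover for the new $F$. Thus $L$ never increases.

(b) We have $L(s)=\max\{V(s),\mathcal BL(s)\}$, since otherwise lowering $L(s)$ to this maximum would give a smaller cover. If $L(s)=V(s)$, the claim is trivial. Otherwise,

$$L(s)\le Q_L(a,s)=\mathcal BV(s)+\sum_{s'}P_a(s'|s)e(s'),$$

and we subtract $V(s)$.

(c) Any later value function $V'$ satisfies $V\le V'\le L$. Hence $\mathcal BV'(s)-V'(s)\le\mathcal BL(s)-V(s)\le e(s)$.

(d) Let $\theta=\rho/c_{\min}$. We must show that $e\le\theta V^*$ on $E$, which is clear if $\theta\ge1$. Otherwise, put $W=V/(1-\theta)\ge V$. Let $U=\min\{L,W\}$ on $E$, and $U=L$ elsewhere.

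Since $U\le L$, we have $\mathcal BU\le L$ outside $F$. Since $U\le W$ on $E\cup F$, (3) gives $\mathcal BU\le W$ on $E$. So $U$ is a cover, and therefore $L\le W$ on $E$. This gives $e\le\theta L\le\theta V^*$ on $E$. ∎

Part (d) allows a largest-residual argument of the Gauss–Southwell type, which sharpens (1) term by term. Define

$$\Gamma=\sum_{s\in S_h}\min\left\{\frac{\Delta(s)}{\epsilon},\ \ 2H(s)\ln\Big(1+\frac{\Delta(s)}{\epsilon H(s)}\Big)\right\}.$$

Then $\Gamma\le D/\epsilon$. Since $\Delta(s)\le c_{\min}H(s)$, we also have $\Gamma\le2\ln(1+c_{\min}/\epsilon)\sum_{s\in S_h}H(s)$.

**Theorem 2** *Under A and B, any sequence of updates of unsolved states and calls to FULLCHECK from states of $S_h$ contains at most $\Gamma$ failed calls. In particular, LRTDP with FULLCHECK in place of CHECKSOLVED starts at most $1+\Gamma$ trials on every run.*

*Proof.* Define

$$f_s(x)=\int_0^x\frac{du}{\max\{\epsilon,\ u/H(s)\}},\qquad \Phi=\sum_{s\in S_h}f_s(e(s)).$$

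The potential $\Phi$ is non-negative and never increases. The denominator is at least $\epsilon$ and at least $\frac12(\epsilon+u/H(s))$, so initially $\Phi\le\Gamma$.

Consider a failed call, and let $y$ have the largest residual $\rho>\epsilon$ in its envelope. Updates of other states cannot lower $R(y)$, so the call lowers $e(y)$ by at least $\rho$. By Lemma 1(d), the integrand of $f_y$ is at least $1/\rho$ on $[0,e(y)]$. Hence $\Phi$ falls by at least 1.

Finally, an LRTDP trial with no failed call labels $s_0$, and is the last trial. ∎

### Balancing the Trials

Theorem 2 is logarithmic in $1/\epsilon$, but it pays for the horizon. To remove this factor we use the simulations themselves.

Roughly, the expected total increase in value along a trial is at least a constant times the error at its origin. This comes from the telescoping argument of Efroni et al. (2019, Lemma 2). It suggests varying the origins, as with exploring starts (Sutton & Barto 1998). The difficulty is that a change of greedy action can expose new states with large errors at any time. Levels keep these errors apart from those that are already small.

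Let $N(s)$ count the completed trials with origin $s$. Define $\mathrm{level}(s)=\lfloor N(s)/4\rfloor$ for unfrozen states, and $\mathrm{level}(s)=\infty$ for frozen ones. The level of a trial is the level of its origin when it starts. In Algorithm 2, the frozen states are the solved ones.

```
BALANCED-LRTDP
    while s0 is not solved do SERVE(s0)

SERVE(s)
    E := E(s)
    if not FULLCHECK(s) then
        x := a state of least level in E
        TRIAL(x)

TRIAL(x)
    k := level(x);  z := x
    while z is not frozen do
        if some greedy successor y of z has level(y) < k then
            SERVE(y)                      // the trial waits at z
        else                              // the trial makes a move
            a := greedy action at z
            update z
            z := a state drawn from P_a(.|z)
    N(x) := N(x) + 1
```
*Algorithm 2: Balanced LRTDP.*

Levels never decrease, and a trial started inside another has a strictly smaller level. Together with the test made before each move, this gives three properties.

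- **P1.** At most one trial of each level is in progress at any time.
- **P2.** The current state of a level-$k$ trial always has level at least $k$.
- **P3.** Trials with the same origin never overlap. The $j$-th trial from a state thus has level $\lfloor(j-1)/4\rfloor$.

For the analysis, divide a run into operations $t=0,1,2,\dots$. An operation is the start of a trial, a move, the end of a trial (which increments its counter), an update outside a move, or the freezing of some states. A run that halts is padded with idle operations. Only moves are random. A subscript $t$ refers to the moment just before operation $t$, and $\mathbb E_t$ denotes expectation given the history up to that moment.

Let $\tau_k(x)$ be the first time at which $N(x)\ge4k$, and put

$$D_k=\sum_{x\in S_h:\ \tau_k(x)<\infty}e_{\tau_k(x)}(x).$$

This is the total error that states carry with them into level $k$.

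**Lemma 2** *Consider a run made of these operations that obeys P1–P3 and the hypothesis of Lemma 1. Suppose that its trials start in $S_h$ and end only at frozen states. Then:*

*(a) $\mathbb E[D_k]\le2^{-k}D$ for every $k\ge0$.*

*(b) The total number $M$ of moves satisfies*

$$\mathbb E[M]\le\mathbb E\Big[\sum_{\text{trials}}H(\text{origin})\Big]+\frac{4D}{c_{\min}}.$$

*Proof.* Fix $k$. Let $Z_t$ be the set of states of $S_h$ with level at least $k$ at time $t$, and let

$$\lambda_t=\sum_{x\in Z_t}\big(e_t(x)-e_{t+1}(x)\big).$$

Every term is non-negative. A state enters $Z_t$ either at time $\tau_k(x)$ or by being frozen, in which case it enters with error zero. It never leaves. Telescoping for each state gives, for every $\ell$,

$$\sum_{t<\ell}\lambda_t+\sum_{x\in Z_\ell}e_\ell(x)\le D_k. \tag{6}$$

When a level-$k$ trial is in progress, it is unique by P1. Let $z_t$ be its current state. By P2, $z_t$ is a goal or belongs to $Z_t$.

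(a) Let $Y_t=e_t(z_t)$, with $Y_t=0$ if no level-$k$ trial is in progress. Let $I_t=e_t(x)$ if operation $t$ starts a level-$k$ trial at $x$, and $I_t=0$ otherwise. We claim that

$$Y_t+I_t\le2\lambda_t+\mathbb E_t[Y_{t+1}]. \tag{7}$$

There are four cases.

1. *A level-$k$ trial starts.* Then $Y_t=0$ and $Y_{t+1}=I_t$.
2. *The level-$k$ trial ends, or none is in progress and none starts.* The left side is zero, since frozen states have no error.
3. *The level-$k$ trial waits during some other operation.* Then $z_{t+1}=z_t$, so $Y_t-Y_{t+1}\le\lambda_t$.
4. *The level-$k$ trial moves from $z$ with action $a$.* By Lemma 1(a), $\lambda_t=R_t(z)$, and no error falls by more than $\lambda_t$. Lemma 1(b) then gives
$$Y_t\le\lambda_t+\sum_{z'}P_a(z'|z)e_t(z')\le2\lambda_t+\sum_{z'}P_a(z'|z)e_{t+1}(z').$$
The last sum is $\mathbb E_t[Y_{t+1}]$, because $e_{t+1}$ does not depend on the state drawn.

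Take expectations in (7), sum over $t<\ell$, and apply (6):

$$\mathbb E\Big[\sum_{t<\ell}I_t\Big]\le\mathbb E\Big[2\sum_{t<\ell}\lambda_t+Y_\ell\Big]\le2\,\mathbb E[D_k].$$

By P3, a state $x$ with $\tau_{k+1}(x)<\infty$ has started four level-$k$ trials before that time. At each of these starts, its error was at least $e_{\tau_{k+1}(x)}(x)$. Hence $4D_{k+1}\le\sum_tI_t$.

Letting $\ell\to\infty$ gives $\mathbb E[D_{k+1}]\le\frac12\mathbb E[D_k]$. Since $D_0\le D$, part (a) follows.

(b) Let $X_t=V_t(z_t)\ge0$, with $X_t=0$ if no level-$k$ trial is in progress. Let $J_t=V^*(x)$ if operation $t$ starts a level-$k$ trial at $x$, and $J_t=0$ otherwise. Let $\mu_t$ be 1 if operation $t$ is a move of a level-$k$ trial, and 0 otherwise. We claim that

$$c_{\min}\mu_t+\mathbb E_t[X_{t+1}]\le X_t+J_t+2\lambda_t. \tag{8}$$

Cases 1 and 2 follow from $0\le V\le V^*$. In case 3, any increase of $V(z_t)$ is an equal decrease of $e(z_t)$, and so is at most $\lambda_t$. In case 4,

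$$c(a,z)+\mathbb E_t[X_{t+1}]=Q_{V_{t+1}}(a,z)\le\mathcal BV_t(z)+\lambda_t\le V_t(z)+2\lambda_t.$$

Summing (8) and using (6) gives

$$c_{\min}\,\mathbb E\Big[\sum_t\mu_t\Big]\le\mathbb E\Big[\sum_tJ_t\Big]+2\,\mathbb E[D_k].$$

Now sum over $k$ and use (a). ∎

For $k=0$, inequalities (6) and (8) do not involve the counters. They therefore also show that the ordinary trials in Theorem 2 end with probability one.

We can now prove the main result.

**Theorem 3** *Under A and B, Balanced LRTDP halts with probability one, and $V$ has converged when it halts. Its number of trials $T$ satisfies:*

*(a) $\displaystyle\mathbb E[T]\le4n\log_2\Big(1+\frac{D}{n\epsilon}\Big)$;*

*(b) for every $\delta\in(0,1)$, with probability at least $1-\delta$, $\displaystyle T\le4n\log_2\Big(1+\frac{D}{n\epsilon\delta}\Big)$;*

*(c) on every run, $T\le\Gamma\le D/\epsilon$.*

*Proof.* Trials correspond one-to-one to failed calls of FULLCHECK, so (c) follows from Theorem 2. There are at most $n$ successful calls, since each labels a new state. By (c) and Lemma 2(b), the expected number of moves is finite. Every loop iteration makes a call or a move, so the algorithm halts with probability one. It halts only when $s_0$ is solved.

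Fix $k$, and let $T_k$ count the trials of level at least $k$. The origin of such a trial has the least level in the envelope of its failed call. That whole envelope thus has level at least $k$ during the call. The call lowers one of its errors by more than $\epsilon$, so (6) gives $\epsilon T_k\le D_k$. By P3, at most $4nk$ trials have a lower level. Therefore

$$T\le4nk+D_k/\epsilon\qquad\text{for every }k\ge0. \tag{9}$$

For every $u\ge0$ there is an integer $k\ge0$ with

$$4k+2^{-k}u\le4\log_2(1+u). \tag{10}$$

If $u\le8$, take $k=0$; the inequality holds at $u=0$ and $u=8$, and between them by concavity. If $u>8$, choose $k$ so that $v=2^{-k}u\in(4,8]$. On this interval $v\le4\log_2v$, again by concavity, so $4k+v\le4\log_2u$.

For (a), take expectations in (9), apply Lemma 2(a), and use (10) with $u=D/(n\epsilon)$.

For (b), choose $k$ from (10) with $u=D/(n\epsilon\delta)$. By Markov's inequality, $D_k\le2^{-k}D/\delta$ with probability at least $1-\delta$. Substitute this in (9). ∎

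The saving does not come from hiding work inside the trials. Each trial accounts for one failed call, which costs $O(n)$ backups. The successful calls cost $O(n)$ backups altogether. By Lemma 2(b), the expected number of moves is at most $(\mathbb E[T]+4n)\max_{s\in S_h}H(s)$.

### Labeling by Counting

One search per trial still leaves a term quadratic in $n$ in the total work. Lemma 2 lets us remove it. A state of high level probably has a small error, so it can be frozen without any search. A single test at the end checks the result.

Algorithm 3 works in phases. It uses TRIAL unchanged, with a new SERVE.

```
COUNTING-LRTDP
    for K = 1, 2, 4, 8, ... do
        keep V; clear all counters and marks; unfreeze all non-goal states
        while s0 is not frozen do SERVE(s0)
        mark s0 and put it in an empty queue
        while the queue is not empty do
            remove a state s from the queue
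            while some greedy successor y of s is not frozen do SERVE(y)
            mark and enqueue the unmarked non-goal greedy successors of s
        if R(s) ≤ ε for all marked s then return

SERVE(x)
    TRIAL(x)
    if N(x) = 4K then freeze x
```
*Algorithm 3: Counting LRTDP.*

**Theorem 4** *Under A and B, Counting LRTDP halts with probability one, and $V$ has converged when it halts. Let $\kappa=\log_2(2+D/\epsilon)$. The expected number of trials is $O(\kappa n)$, and the expected total number of backups is*

$$O\Big(\kappa\sum_{s\in S_h}H(s)\Big).$$

*The implied constants are absolute.*

*Proof.* Within a phase, P1–P3 hold as before, the frozen set only grows, and $e\le\Delta$. Lemmas 1 and 2 therefore apply to each phase, conditionally on the earlier ones. Write $\Sigma=\sum_{s\in S_h}H(s)$, and note that $n\le\Sigma$ and $D/c_{\min}\le\Sigma$.

*Cost of a phase.* In phase $K$, each state starts at most $4K$ trials. By Lemma 2(b), the expected number of moves is at most $(4K+4)\Sigma$. Each backup can be charged to a move, to the start of a trial, or to a marked state, with at most two charged to each marked state. The phase thus ends with probability one and takes $O(K\Sigma)$ backups in expectation.

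*Correctness.* Once a marked state has been processed, its greedy successors are frozen. By stability, they remain its greedy successors for the rest of the phase. At the end, the marked states are exactly the non-goal states that the greedy policy reaches from $s_0$. The final test is therefore the definition of convergence.

*Probability of failure.* Every marked state $x$ was frozen just after time $\tau_K(x)$. By Lemma 1(c), its final residual is at most $e_{\tau_K(x)}(x)\le D_K$. By Lemma 2(a) and Markov's inequality, the phase fails with probability at most $2^{-K}D/\epsilon\le2^{\kappa-K}$.

*Total cost.* The powers of two $K\le4\kappa$ sum to at most $8\kappa$. A phase with $K>4\kappa$ runs only if phase $K/2$ fails, which has probability at most $2^{\kappa-K/2}\le2^{-K/4}$. The expected sum of $K$ over the phases that run is thus $O(\kappa)$. Both bounds follow. ∎

Neither Algorithm 2 nor Algorithm 3 needs to know $n$, $D$ or the horizons.

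## Worst-Case Evaluation

We now compare these guarantees with what other algorithms of the same kind can achieve.

### Algorithms

An algorithm is *update-based* if it starts from $V=h$, changes $V$ only by updates, and halts with probability one with a converged $V$.

It is *trial-based* if, in addition, every update belongs to a trial or to a *sweep*, and there are no more sweeps than trials. A trial is a sequence of moves. It may start anywhere, and may be suspended or abandoned. A sweep takes the states currently reachable by the greedy policy from one state, and updates each at most once. LRTDP and all the variants above are trial-based.

### Problems

For $m\ge1$ and $0<q\le1/2$, the *star* has non-goal states $s_0,x_1,\dots,x_m$, unit costs, and $h=0$. At $s_0$, the $i$-th action leads to $x_i$ with certainty. The only action at $x_i$ reaches the goal with probability $q$, and otherwise stays at $x_i$. Here $n=m+1$, and

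$$D=\sum_{s\in S_h}H(s)=\frac{m+1}{q}+1\le\frac{3m}{q}.$$

The *gated star* has an additional, initial state. Its only action has unit cost and leads to the center of the star with probability $p>0$, and otherwise to the goal.

### Results

**Theorem 5** *Let $0<\epsilon\le1/2$ and $\Lambda=\dfrac{m}{2q}\ln\dfrac1\epsilon$. On the star:*

*(a) every update-based algorithm makes at least $\Lambda$ updates;*

*(b) every trial-based algorithm has $\mathbb E[T]\ge\frac m3\ln\frac1\epsilon$;*

*(c) every trial-based algorithm has $T\ge\Lambda/2$ with positive probability.*

*On the gated star with $p\le1/(2\lceil\Lambda\rceil)$:*

*(d) every trial-based algorithm whose trials all start at the initial state has $T\ge\Lambda$ with probability at least $1/2$.*

*Proof.* (a) After $j$ updates, $x_i$ has value $(1-(1-q)^j)/q$ and residual $(1-q)^j$. The greedy action at the center leads to a state $x_i$ with the fewest updates. At convergence, that state has $(1-q)^j\le\epsilon$. Since $\ln\frac1{1-q}\le2q$, this forces $j\ge\ln(1/\epsilon)/(2q)$. The states $x_i$ together thus receive at least $\Lambda$ updates. The same holds on the gated star.

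(b) A sweep updates at most one of the states $x_i$. A move at one of them reaches the goal with probability $q$, and this happens at most once per trial. The expected number of such moves is therefore at most $\mathbb E[T]/q$. Hence

$$\Lambda\le(1+1/q)\,\mathbb E[T]\le\frac{3}{2q}\,\mathbb E[T].$$

(c) With probability at least $q^{\lceil\Lambda\rceil}$, each of the first $\lceil\Lambda\rceil$ moves at the states $x_i$, as far as they are made, reaches the goal. On this event, if that many moves are made, then $T\ge\Lambda$. Otherwise, each trial and each sweep contributes at most one update of the $x_i$, so $2T\ge\Lambda$.

(d) With probability at least $1/2$, none of the first $\lceil\Lambda\rceil$ trials passes the gate. If $T<\Lambda$ on this event, the states $x_i$ are updated only by sweeps, and so fewer than $\Lambda$ times. This contradicts the count in (a). ∎

With $q=1/2$ we have $D\le3n$, so part (b) matches Theorem 3(a) up to a constant factor for all $m$ and all $\epsilon\le1/2$. Part (c) likewise matches $\Gamma$ for every $q$. Hence the horizon cannot be removed from a bound that holds on every run. Part (a) matches the backup bound of Theorem 4 when $\epsilon\le1/D$.

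Part (d) shows why the origins must vary. On the gated star, trials from the initial state require $\Omega(\frac mq\log\frac1\epsilon)$ trials in expectation, whereas Balanced LRTDP requires $O(m\log\frac1{q\epsilon})$.

## Summary

The factor $1/\epsilon$ in the trial bound of LRTDP reflects the behavior of the algorithm. We removed it by two changes, for finite models with positive costs, a goal reachable from every state, and an admissible heuristic, using one-sided updates and residuals when the heuristic is not monotonic.

Searching the whole envelope gives a bound that holds on every run and is logarithmic in $1/\epsilon$. Balancing the origins of the trials then removes the horizon factor in expectation, leaving $4n\log_2(1+D/(n\epsilon))$ trials. Both bounds are optimal in the worst case among trial-based algorithms, up to constant factors. Labeling by counting gives a bound on the total number of backups with no separate term quadratic in $n$.

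These results are theoretical. The anytime behavior of the new algorithms and their performance on benchmarks remain to be studied.
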